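# Win-Keep Users and a Roth–Erev DBMS Almost Surely Reach a Perfect Language When There Are Enough Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

In the data interaction game, users and a database management system (DBMS) try to agree on the meanings of queries. McCamish et al. proposed that the DBMS learn by Roth–Erev reinforcement, and asked which equilibria emerge when the users also adapt. If the users reinforce in the same way, the interaction can be trapped in an inefficient language. We answer the question for another of their user models, Win-Keep/Lose-Randomize, with exact-match rewards and with every query available for every intent. If there are at least as many queries as intents, then almost surely only $\Theta(\log t)$ of the first $t$ interactions fail. This holds for every prior, all positive initial weights and every finite population of users. If there are fewer queries than intents, the DBMS converges almost surely to a pure one-to-one strategy, and we determine the possible limits up to ties in the prior.

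## 1 Introduction

A keyword query rarely identifies the information need behind it, so users and the DBMS have to learn what queries mean while they use them. McCamish, Ghadakchi, Termehchy and Touri [1] model this process as a signaling game with identical interests. Their DBMS returns each interpretation with probability proportional to the reward that it has earned for the query. They show that the payoff converges for fixed users and for Roth–Erev users. They also point out that the game has inefficient equilibria, and leave open which equilibria are reached.

When both sides use Roth–Erev learning, the known answer is discouraging. A perfect language emerges almost surely with two equally likely intents and two queries [2], but it fails to emerge with positive probability with three of each [3]. The obstacle is *synonymy*: one intent can hold several queries forever and leave too few for the others.

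The query logs in [1] suggest a second pairing. Roth–Erev learning fits the longer samples best, but the shortest sample is best explained by *Win-Keep/Lose-Randomize*, under which a user repeats a query until it fails and then tries another. We show that users who keep to this rule remove the obstacle, with no change to the DBMS.

The reason is that synonyms undermine each other. Suppose that one intent holds two queries while another has none. The second intent tries both queries equally often, so it gains weight faster on the less established one. That query then fails more often for its holder, who keeps it for shorter periods, and it falls further behind. Eventually it changes hands, however rare the second intent is.

Our contributions concern exact-match rewards and users who can reach every query through a doubly stochastic reformulation rule.

- We find a quadratic potential for the joint process and use it to describe every way in which failures could persist at a positive rate (Section 3).
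- We show that shared queries and synonyms then have probability zero (Section 4). At a synonym the dynamics is singular and the noise has a random scale. We handle this by comparing two independent continuations of the game.
- With at least as many queries as intents, we prove that the number of failures is almost surely asymptotic to a finite random multiple of $\log t$ (Theorem 5.1). No user behavior achieves a smaller order with this DBMS.
- With $n$ queries and more than $n$ intents, we prove that exactly $n$ intents are served in the limit, and that no unserved intent is more than $n$ times as likely as a served one. Every assignment that meets this condition strictly occurs with positive probability (Theorem 5.2).

## 2 The Game and the Learning Mechanisms

### 2.1 Intents, Queries & Payoff

There are $m\ge2$ intents and $n\ge2$ queries. Intent $i$ has prior probability $\pi_i>0$. As in the analysis of user adaptation in [1], the reward is $1$ if the DBMS returns the user's intent and $0$ otherwise. A user strategy $U$ and a DBMS strategy $D$ are row-stochastic matrices, and their payoff is $\sum_{i,j}\pi_iU_{ij}D_{ji}$. A profile is a *perfect language* if its payoff is $1$. One exists exactly when $m\le n$.

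### 2.2 User Learning Mechanism

A *requester* is a pair of a user and one of her intents. There are finitely many requesters. Each round draws one independently from a fixed distribution of full support, under which the intent has law $\pi$.

Requester $w$ holds a current query, initially arbitrary. She keeps it after a success. After a failure with query $j$, she moves to query $j'$ with probability $K^w_{jj'}$. We assume that each $K^w$ is irreducible and doubly stochastic.

Uniform randomization, over all queries or over all other queries, gives Win-Keep/Lose-Randomize. The assumption also covers users who cycle through the queries, make symmetric local edits, or ignore each failure with a fixed probability less than one.

### 2.3 Learning Algorithm for the DBMS

The DBMS uses the algorithm of [1]. It keeps weights $x_{ij}(t)$, with arbitrary $x_{ij}(0)>0$. On query $j$ it returns intent $i$ with probability
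$$D_{ji}=x_{ij}/X_j,\qquad X_j=\sum_kx_{kj}.$$
If the answer is correct, it adds $1$ to $x_{ij}$. It observes neither the requester nor, after a failure, her intent.

### 2.4 Notation

| Notation | Definition at time $t$ |
|---|---|
| $y_{ij}=X_j-x_{ij}$ | weight competing with intent $i$ at query $j$ |
| $P_{ij}$, $F_{ij}$ | numbers of rounds, and of failed rounds, with intent $i$ and query $j$ |
| $T_i$, $N_i$, $N$ | $\sum_jP_{ij}$, $\ \sum_jF_{ij}$, $\ \sum_iN_i$ |
| $z_{ij}$, $\eta_{ij}$ | $x_{ij}/t$, $\ y_{ij}/t$ |

We write $dY(s)=Y(s+1)-Y(s)$ and $\int_t^uH\,dY=\sum_{t\le s<u}H(s)\,dY(s)$. The history up to time $t$ is $\mathcal F_t$. When forming martingales, we may reveal the requester, the answer and the reformulation of a round one after another.

Estimates are meant for large $t$. Unless stated otherwise, the positive constants $c,C$ may depend on the sample path, but not on time.

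We use standard martingale theory [4]. In particular, a martingale with bounded increments and predictable variation at most $V(t)$ is almost surely $O(1+V(t)^{2/3})$. We call this the strong law.

## 3 Analysis of User and DBMS Adaptation

### 3.1 Counting Failures

Although an intent may spend almost all of its time at one query, it *fails* about equally often at every query. Let $\bar F_{ij}=\int_0^t(y_{ij}/X_j)\,dP_{ij}$.

**Lemma 3.1.** *Almost surely, for all $i$ and $j$:*

1. *$\log x_{ij}(t)-\int_0^tdP_{ij}/X_j$ has a finite limit;*
2. *$F_{ij}$ and $\bar F_{ij}$ both equal $N_i/n+O(N_i^{2/3})$;*
3. *$c\log t\le N_i\le Cy_{ij}\log t$;*
4. *$\min_ky_{kj}\le CN$.*

*Proof.* The martingale $\int dx_{ij}/x_{ij}-\int dP_{ij}/X_j$ has second moment at most $\sum_{k\ge0}(x_{ij}(0)+k)^{-2}$. Since $\int dx_{ij}/x_{ij}-\log x_{ij}$ converges, part 1 follows.

The uniform distribution is stationary for the irreducible matrix $K^w$. Hence there is a function $h_j^w$ on queries with $h_j^w-K^wh_j^w=\mathbf 1_j-1/n$. Let $h_{ij}(t)$ be the sum, over requesters $w$ with intent $i$, of $h_j^w$ at the current query of $w$. Then
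$$dF_{ij}=dN_i/n-dh_{ij}+d\zeta_{ij}.\tag{1}$$
Here $h_{ij}$ is bounded, $|dh_{ij}|+|d\zeta_{ij}|\le C\,dN_i$ with a deterministic $C$, and $d\zeta_{ij}$ has mean zero given the past, the requester and the answer. Also, $F_{ij}-\bar F_{ij}$ is a martingale with predictable variation at most $\bar F_{ij}$. The strong law gives part 2 with error $O(1+N_i^{2/3})$.

By part 1,
$$y_{ij}(0)(\log x_{ij}-C)\le\bar F_{ij}\le y_{ij}(t)(\log x_{ij}+C).\tag{2}$$
Together with $N_i+\sum_jx_{ij}\ge T_i\sim\pi_it$, this gives part 3. In particular $N_i\to\infty$, which completes part 2.

Finally, the increment of $\frac12\sum_kx_{kj}y_{kj}$ is $\sum_ky_{kj}\,dx_{kj}$. Therefore
$$X_j\min_ky_{kj}\le\sum_kx_{kj}y_{kj}\le C+2X_j\sum_k\int_0^t\frac{y_{kj}}{X_j}\,dx_{kj}.$$
The $k$th integral has compensator at most $\bar F_{kj}$, so it is $O(N)$ by the strong law. ∎

### 3.2 A Potential for the Interaction

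We treat failure as an extra option $j=0$, with $x_{i0}=N_i$, $z_{i0}=N_i/t$ and $\eta_{i0}=z_{i0}/n$. Define
$$\Phi(z)=\sum_{j\ge1}\sum_{i<k}z_{ij}z_{kj}+\frac1{2n}\sum_iz_{i0}^2 .$$
Then $\partial\Phi/\partial z_{ij}=\eta_{ij}$ for all $j\ge0$.

We need the gradient inequality of Łojasiewicz [5] in the following form. *If $\Psi$ is real analytic on a compact analytic Riemannian manifold and $a\in\mathbb R$, then there are $\theta\in[1/2,1)$ and $C$ such that $|\Psi-a|^\theta\le C|\nabla\Psi|$ wherever $|\Psi-a|$ is sufficiently small.*

**Lemma 3.2.** *Almost surely, the limits $\varphi_i=\lim N_i/(nt)$ exist, and $z_{ij}(\eta_{ij}-\varphi_i)\to0$ for all $i,j$. If $\varphi_i>0$, then $z_{ij}$ converges for every $j$.*

*Proof.* Divide time into blocks $[t_k,t_{k+1}]$ of length $l_k=\lceil t_k^{2/3}\rceil$, and put $\gamma_k=l_k/t_{k+1}$. Fix a block, write $t=t_k$, and evaluate $z,\eta$ at $t$. For $j\ge0$, let $b_{ij}$ be the increase of $x_{ij}$ over the block divided by $l_k$. Put $f_i=b_{i0}/n$. Then $z(t_{k+1})-z(t_k)=\gamma_k(b-z)$.

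For $j\ge1$, $y_{ij}\,dx_{ij}-x_{ij}\,dF_{ij}$ is a martingale difference of size $O(t)$. Apply Azuma's inequality and Borel–Cantelli to it, to $d\zeta_{ij}$ and to $dT_i-\pi_i$. Freezing $x$ and $y$ over the block changes the first sum by $O(l_k^2)$. Using (1), we obtain almost surely
$$\eta_{ij}b_{ij}=z_{ij}f_i+O(t^{-1/4}).$$
For $j=0$ this holds without error. Also, $\sum_{j\ge0}b_{ij}$ and $\sum_{j\ge0}z_{ij}$ both equal $\pi_i+O(t^{-1/4})$. The displayed relation can be rewritten as
$$(\eta_{ij}+f_i)(b_{ij}-z_{ij})=(z_{ij}+b_{ij})(f_i-\eta_{ij})+O(t^{-1/4}).\tag{3}$$
Hence the change of $\Phi$ over the block is
$$\gamma_k\Big[\sum_{i,\,j\ge0}(\eta_{ij}-f_i)(b_{ij}-z_{ij})+O(t^{-1/4})\Big]=-\gamma_k\big[G_k+O(t^{-1/4})\big],$$
where
$$G_k=t^{-1/4}+\sum_{i,\,j\ge0}\frac{(z_{ij}+b_{ij})(f_i-\eta_{ij})^2}{\eta_{ij}+f_i}.$$
The terms with $j=0$ equal $n(f_i-\eta_{i0})^2$.

For large $C_1$, the sequence $\Phi(z(t_k))+C_1t_k^{-1/4}$ thus decreases by at least $\gamma_kG_k$ at step $k$. Let $a$ be its limit and $\epsilon_k>0$ its excess over $a$.

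Consider $\Psi(w)=\Phi((w_{ij}^2))$ on the product of the spheres $\sum_{j\ge0}w_{ij}^2=\pi_i$. Its squared gradient is $4\sum_i\min_f\sum_jw_{ij}^2(\eta_{ij}-f)^2$, with $\eta$ evaluated at $(w_{ij}^2)$. The point $z(t_k)$ is within $O(t^{-1/4})$ of such a point $(w_{ij}^2)$, so the gradient inequality gives $\epsilon_k^{2\theta}\le CG_k$. By concavity,
$$\epsilon_k^{1-\theta}-\epsilon_{k+1}^{1-\theta}\ge(1-\theta)\epsilon_k^{-\theta}\gamma_kG_k\ge c\gamma_k\sqrt{G_k}.$$
Therefore $\sum_k\gamma_k\sqrt{G_k}<\infty$.

The block increment of $\eta_{i0}$ is $\gamma_k(f_i-\eta_{i0})$, so $\varphi_i$ exists. By (3),
$$\eta_{i0}|b_{ij}-z_{ij}|\le f_i|b_{ij}-z_{ij}|+C|f_i-\eta_{i0}|\le C\sqrt{G_k}.$$
Hence $z_{ij}$ converges when $\varphi_i>0$. Finally, $z_{ij}|\eta_{ij}-\eta_{i0}|$ is at most $C\sqrt{G_k}$ at $t_k$ and changes by $O(\gamma_k)$ during block $k$. It must therefore tend to zero. ∎

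Call intent $i$ *settled* if $\varphi_i=0$, and *unsettled* otherwise. Call query $j$ *shared* if $\lim z_{kj}>0$ for some unsettled $k$. By Lemma 3.2, at a shared query every settled intent has $z_{ij}\to0$, and at least two unsettled intents have positive limits.

Put $\beta=\max_i\varphi_i$ and $\mathcal H=\{k:\varphi_k=\beta\}$. **For the rest of this section we work on the event $\beta>0$.**

### 3.3 Ownership of Queries

**Lemma 3.3.** *Every query $j$ that is not shared has an owner. This is a settled intent $i$ such that $\limsup z_{ij}>0$, $\ t^{\beta-o(1)}\le y_{ij}=o(t)$, and $x_{kj}/y_{ij}\to0$ for all $k\notin\mathcal H\cup\{i\}$.*

*Proof.* Let $\Lambda(t)=\sum_{s<t}1/X_j(s)$, so that $\Lambda(t)\ge\log t-C$. Let $a_k=\int_0^tdx_{kj}/X_j$, so that $\sum_ka_k=\log X_j+O(1)$. We have $F_{kj}=(\varphi_k+o(1))t$, and $1/X_j$ is nonincreasing. Summation by parts in Lemma 3.1(1) gives
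$$\log x_{kj}=a_k+(\varphi_k+o(1))\Lambda.\tag{4}$$

Taking $k\in\mathcal H$ shows that $\Lambda\le(1/\beta+o(1))\log t$. Thus every late interval $[t,t^2]$ contains a time $u$ with $X_j(u)\ge\beta u/4$. Some intent $i=i(t)$ has $z_{ij}(u)\ge\beta/(4m)$, and it is settled because $j$ is not shared. By (4), $a_i(u)=(1-o(1))\log u$. Hence
$$\sum_{k\ne i}a_k(t)\le\sum_{k\ne i}a_k(u)=o(\log t).$$
The interval $[\sqrt t,t]$ also contains such a time, so $\sum_ka_k(t)\ge\frac12\log t-C$. Since the $a_k$ have bounded increments, $i(t)$ is eventually constant.

Now (4) gives $\log x_{kj}=\varphi_k\Lambda+o(\log t)$ for $k\ne i$. Together with $z_{kj}\to0$ for unsettled $k$, this proves all the claims. ∎

Let $O_i$ be the set of queries owned by a settled intent $i$. Then $\sum_{a\in O_i}z_{ia}\to\pi_i$, so $O_i$ is nonempty. For $a\in O_i$ we abbreviate $x_a=x_{ia}$ and $y_a=y_{ia}$. If $|O_i|\ge2$, its members are *synonyms*.

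### 3.4 Balance Between Synonyms

**Lemma 3.4.** *Let $i$ be settled, $Z_i=\pi_i/|O_i|$ and $\alpha_i=\beta/Z_i$. For $a,b\in O_i$,*
$$z_{ia}\to Z_i,\qquad y_a/y_b\to1,\qquad y_a(2t)/y_a(t)\to2^{\alpha_i}.$$
*Moreover, $\alpha_i\le1$ and $\limsup N_i/y_a\le n/(1-2^{-\alpha_i})$.*

*Proof.* Lemmas 3.1 and 3.3 give $\bar F_{ia}-N_i/n=O(y_a^{3/4})$. Since $dP_{ia}/X_a=d\bar F_{ia}/y_a$, summation by parts shows that
$$\log x_a(t)-\int_0^t\frac{dN_i}{ny_a}\quad\text{has a finite limit.}\tag{5}$$
For $k\in\mathcal H$ we have $P_{ka}=\beta t+o(t)$, and $y_a\sim\sum_{k\in\mathcal H}x_{ka}$. By Lemma 3.1(1), uniformly in $t\le u\le2t$,
$$\frac{\beta(u-t)-o(t)}{X_a(u)}-o(1)\le\log\frac{y_a(u)}{y_a(t)}\le\frac{\beta(u-t)+o(t)}{X_a(t)}+o(1).\tag{6}$$
With $\nu(t)=(N_i(2t)-N_i(t))/n$, relation (5) gives
$$\frac{\nu(t)}{y_a(2t)}-o(1)\le\log\frac{x_a(2t)}{x_a(t)}\le\frac{\nu(t)}{y_a(t)}+o(1).\tag{7}$$

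*Step 1: $\nu(2t)\le L\nu(t)$ for a constant $L\ge1$.* Some $x_a$ gains at least $\pi_it/(2n)$ during $[t,2t]$. Let $u$ be the first time at which it has gained half this amount. Then $\log(x_a(2t)/x_a(u))\ge c$, so $\nu(t)\ge cy_a(u)$ by (5). On $[u,4t]$ we have $x_a\ge ct$. Hence (7) and (6) give $\nu(2t)\le Cy_a(4t)\le Cy_a(u)$.

*Step 2: $\liminf z_{ia}>0$ for every $a\in O_i$.* Write $z^k=z_{ia}(2^k)$ and $\vartheta_k=\nu(2^k)/y_a(2^k)$. By (7), (6) and Step 1,
$$z^{k+1}\le\tfrac12z^ke^{\vartheta_k+o(1)},\qquad\vartheta_{k+1}\le2L\vartheta_k\exp\Big(-\frac{\beta}{4(z^{k+1}+o(1))}\Big).$$
Choose $0<\epsilon<\limsup z^k$ with $2L^2\exp(-\beta/(8e^L\epsilon))\le1/2$.

Suppose that $z^k<\epsilon\le z^{k-1}$ for a large $k$. Then $x_a$ has less than doubled, so $\nu(2^{k-1})\le y_a(2^k)$ by (7), and $\vartheta_k\le L$. It follows that $z^{k+1}\le e^L\epsilon$ and $\vartheta_{k+1}\le1/2$. By induction, $\vartheta_l\le1/2$ and $z^{l+1}\le0.9z^l$ for all $l>k$, contradicting $\limsup z^k>0$. Thus $z^k\ge\epsilon$ eventually. Monotonicity of $x_a$ covers the intermediate times.

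*Step 3: the ratios $y_b/y_a$ are bounded.* By Step 2 and (6), $y_a(2t)\le Cy_a(t)$. Suppose that $y_b/y_a\to\infty$ along a sequence of times $t$. It then does so uniformly on $[t,Mt]$ for each fixed $M$. Applying (5) to $a$ and $b$ gives $x_b(Mt)/x_b(t)\to1$, which contradicts Step 2 for large $M$.

*Step 4: the limits.* Take any $t_k\to\infty$ and fix $a_0\in O_i$. By the preceding steps and (6), along a subsequence the functions $z_{ia}(t_ke^s)$ and $y_a(t_ke^s)/y_{a_0}(t_k)$ converge locally uniformly in $s\in\mathbb R$. Call the limits $\hat z_a$ and $\hat y_a$. Relations (6), (5) and $\sum_a\hat z_a=\pi_i$ give
$$(\log\hat y_a)'=\frac\beta{\hat z_a},\qquad(\log\hat z_a)'=\frac\lambda{\hat y_a}-1,\qquad\lambda=\frac{\pi_i}{\sum_b\hat z_b/\hat y_b}.$$
The functions $\delta=\log(\hat z_a/\hat z_b)$ and $\gamma=\log(\hat y_b/\hat y_a)$ are bounded on $\mathbb R$, and
$$(\delta\gamma)'=\frac\lambda{\hat y_a}\gamma(1-e^{-\gamma})+\frac\beta{\hat z_a}\delta(e^\delta-1)\ge c(\gamma^2+\delta^2)\ge2c|\delta\gamma|.$$
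A nonzero value of $\delta\gamma$ would force exponential growth in one direction of time. Hence $\delta\gamma\equiv0$, and then $\delta\equiv\gamma\equiv0$. This proves the three limits.

Since $y_a=o(t)$, we have $\alpha_i\le1$. Finally, (7) gives $\nu(t)\le y_a(2t)$ eventually, and summing over dyadic intervals bounds $N_i$. ∎

## 4 Analysis of Unstable States

### 4.1 Comparing Two Continuations

The next lemma says that noise prevents a process from staying near an unstable state. It does not require the process to converge, and it allows a random noise scale $\sigma_t$.

**Lemma 4.1.** *Let $A$ be a real $d\times d$ matrix, let $\ell_1,\dots,\ell_r$ be left eigenvectors with positive eigenvalues, and let $C_0\ge1$. There is $\varepsilon>0$ with the following property.*

*Let $B\subset\mathbb R^d$ be bounded, and let $g:B\to\mathbb R^d$ satisfy $|g(v)-g(v')-A(v-v')|\le\varepsilon|v-v'|$. Let $v_t,\xi_t\in\mathbb R^d$ and $\sigma_t>0$ be adapted, with $\sigma_t$ nonincreasing and $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$. Then the probability that the following conditions all hold for all large $t$ is zero:*

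- *(a) $v_t\in B$, and $\big|v_u-v_t-\sum_{t\le s<u}(g(v_s)/s+\xi_{s+1})\big|\le\varepsilon\sigma_t$ for $t\le u\le2t$;*
- *(b) $|\xi_{t+1}|\le\sigma_t$ for every possible outcome of round $t$, and $\sum_{t\le s<2t}\mathbb E[|\xi_{s+1}|^2\mid\mathcal F_s]\le C_0\sigma_t^2$;*
- *(c) $\sum_{t\le s<2t}\sum_p\mathbb E[(\ell_p\xi_{s+1})^2\mid\mathcal F_s]\ge\sigma_t^2/C_0$.*

*Proof.* Here constants depend only on $A$, the $\ell_p$ and $C_0$, and we take $\varepsilon\le1/2$. Suppose that the event $E$ that (a)–(c) hold from some fixed time on has positive probability. By Lévy's zero-one law, there is an arbitrarily late time $t_0$ and a history up to $t_0$ given which $\mathbb P(E)\ge1-\varepsilon$. Condition on this history and put $\sigma=\sigma_{t_0}$. Run two independent continuations, marking the second with primes.

Let $I_k=[2^kt_0,2^{k+1}t_0)$. Replace $\xi$ by zero from the first round in which it could exceed $\sigma$, or in which its conditional second moments over the current $I_k$ would sum to more than $C_0\sigma^2$. This change is predictable and has no effect on $E$. Do the same for $\xi'$.

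On $E\cap E'$, the difference $\Delta=v-v'$ is bounded, vanishes at $t_0$, and satisfies
$$\Delta_{s+1}=(I+A/s)\Delta_s+b_s/s+n_{s+1},\qquad|b_s|\le\varepsilon|\Delta_s|.$$
Here $n=\xi-\xi'+e$, and the partial sums of $e$ over each $I_k$ are at most $2\varepsilon\sigma$. Let $W_k$ be the largest norm of a partial sum of $n$ over $I_k$. Doob's inequality gives $\mathbb E[W_k;E\cap E']\le C\sigma$.

Let $3\kappa$ be the least positive real part of an eigenvalue of $A$. Let $\mathsf P$ be the spectral projection for the eigenvalues with positive real part. Put $\Pi(t,s)=\prod_{s\le u<t}(I+A/u)$ for $t\ge s$, and $\Pi(t,s)=\Pi(s,t)^{-1}$ for $t<s$. Since $\Delta$ is bounded, we can solve for $\mathsf P\Delta$ backward from infinity and for the rest forward from $t_0$:
$$\Delta_t=\sum_{s\ge t_0}\Gamma(t,s+1)\Big(\frac{b_s}s+n_{s+1}\Big),\qquad\Gamma(t,s)=\begin{cases}\Pi(t,s)(I-\mathsf P),&s\le t,\\-\Pi(t,s)\mathsf P,&s>t.\end{cases}\tag{8}$$
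We have $\|\Gamma(t,s)\|\le C(t/s)^\kappa\min(t/s,s/t)^{\kappa/2}$. Except at $s=t$, the increments of $\Gamma$ in $s$ obey the same bound divided by $s$.

Let $\|\Delta\|=\sup_t(t_0/t)^\kappa|\Delta_t|$ and $W=\sum_k2^{-\kappa k}W_k$. Summation by parts on each $I_k$ yields $\|\Delta\|\le C\varepsilon\|\Delta\|+CW$. For small $\varepsilon$, therefore, $\|\Delta\|\le CW$.

Define $M\in\mathbb R^r$ by $M_p=\sum_{s\ge t_0}\ell_p\Pi(t_0,s+1)\xi_{s+1}$. The row $\ell_p\Pi(t_0,s+1)$ is $\ell_p$ times a positive scalar, which is at most $C(t_0/s)^{3\kappa}$ and is at least $c$ on $I_0$. Applying $\ell_p$ to (8) at $t=t_0$ gives $|M-M'|\le C\varepsilon(W+\sigma)$ on $E\cap E'$. Thus
$$\mathbb E[|M-M'|;E\cap E']\le C\varepsilon\sigma.$$

On the other hand, $M$ and $M'$ are independent and centered. Condition (c) gives $\mathbb E|M-M'|^2\ge c\sigma^2$, and Rosenthal's inequality gives $\mathbb E|M-M'|^4\le C\sigma^4$. By Hölder's inequality, $\mathbb E|M-M'|\ge c\sigma$. The complement of $E\cap E'$ contributes at most $C\sqrt\varepsilon\,\sigma$ to this expectation. This is a contradiction for small $\varepsilon$. ∎

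### 4.2 Shared Queries and Synonyms

**Theorem 4.2.** *Almost surely on the event $\beta>0$, there are no shared queries and no synonyms.*

*Proof.* By Section 3, the matrix $z=(z_{ij})_{j\ge1}$ converges on this event. The *type* of a path records the settled intents, the owners, the set $\mathcal H$, and the set $J$ of pairs $(k,j)$ with $k$ unsettled and $\lim z_{kj}>0$. There are finitely many types. Call $(i,a)$ an *owner pair* if $a\in O_i$. For every other pair, $\eta_{ij}$ has a positive limit.

Fix a type with a synonym or a shared query, and a possible limit $z^\circ$ of this type. We find a neighborhood of $z^\circ$ such that paths of this type with limit in the neighborhood have probability zero. This suffices, because countably many such neighborhoods cover all possible limits. Constants now depend only on the game and on $z^\circ$, and estimates hold eventually on these paths.

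*Step 1: drift and noise.* Put
$$o_{ij}=\frac{x_{ij}}{y_{ij}},\qquad p_{ij}=\frac{o_{ij}}{n+\sum_bo_{ib}},\qquad d\mu_{ij}=dx_{ij}-o_{ij}\,dF_{ij}.$$
Given that a round has intent $i$ and query $j$, $d\mu_{ij}$ has mean $0$ and variance $o_{ij}$. Substitute (1) into $dx_{ij}=o_{ij}\,dF_{ij}+d\mu_{ij}$, and eliminate $dN_i$ using $dT_i=dN_i+\sum_jdx_{ij}$. This gives
$$dx_{ij}=\pi_ip_{ij}+\chi_{ij}-\sum_bc_{ijb}\,dh_{ib},\tag{9}$$
where $c_{ijb}=(\mathbf 1_{j=b}-p_{ij})o_{ib}=o_{ij}(\mathbf 1_{j=b}-p_{ib})$, and
$$\chi_{ij}=p_{ij}(dT_i-\pi_i)+\sum_b(\mathbf 1_{j=b}-p_{ij})(d\mu_{ib}+o_{ib}\,d\zeta_{ib})\tag{10}$$
is a martingale difference. By (9), $|\chi_{ij}|\le dx_{ij}+p_{ij}+C\max_b|c_{ijb}|\,dN_i$. There are three cases.

- If $(i,j)$ is not an owner pair, then $|c_{ijb}|\le o_{ij}\le Cz_{ij}$. Hence $|\chi_{ij}|\le C$ and $\mathbb E[\chi_{ij}^2\mid\mathcal F_t]\le Cz_{ij}$.
- If $O_i=\{a\}$, then $c_{iaa}=p_{ia}(n+\sum_{b\ne a}o_{ib})$, and $c_{iab}=-p_{ia}o_{ib}$ for $b\ne a$. Hence $|\chi_{ia}|\le C$.
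- If $a\in O_i$ is a synonym, then $|\chi_{ia}|\le C+C(t/y_a)\,dN_i$.

*Step 2: coordinates.* At a synonym, $p_{ia}$ depends on ratios of vanishing quantities, so we add these ratios as coordinates. Choose a reference query $a_i$ in each $O_i$ and set $r_{a_i}=1$. For each synonym $a\in O_i$ let
$$r_a=y_a/y_{a_i}\quad(a\ne a_i),\qquad q_{ka}=x_{ka}/y_a\quad(k\ne i).$$
Let $v_t=V(x(t),t)=(z,r,q)$ and $\xi_{t+1}=\sum_{i,j}(\partial V/\partial x_{ij})\chi_{ij}$.

Write $f_i=\pi_i/(n+\sum_jo_{ij})$. For unsettled $i$ this is smooth in $z$ near $z^\circ$, and equals $\varphi_i$ at $z^\circ$ by Lemma 3.2. For settled $i$ we write it as
$$f_i=\frac{\pi_i\eta_{ia_i}}{Q_i},\qquad Q_i=\sum_{a\in O_i}\frac{z_{ia}}{r_a}+\eta_{ia_i}\Big(n+\sum_{j\notin O_i}o_{ij}\Big).$$
For pairs that are not owner pairs put $\rho_{ij}=f_i/\eta_{ij}$. For a synonym $a\in O_i$ put
$$\bar\rho_a=\alpha_i+\sum_{k\ne i}q_{ka}(\rho_{ka}-\alpha_i),$$
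with $\alpha_i$ fixed at its value for $z^\circ$. On actual states this equals $\sum_kq_{ka}\rho_{ka}$.

The drift $\partial_tV+\sum(\partial V/\partial x_{ij})\pi_ip_{ij}$ is $g(v)/t$, where $g$ has the following components.

| Coordinate | Component of $g$ |
|---|---|
| $z_{ij}$, not an owner pair | $z_{ij}(\rho_{ij}-1)$ |
| $z_{ia}$, $a\in O_i$ | $\pi_iz_{ia}/(r_aQ_i)-z_{ia}$ |
| $r_a$ | $r_a(\bar\rho_a-\bar\rho_{a_i})$ |
| $q_{ka}$ | $q_{ka}(\rho_{ka}-\bar\rho_a)$ |

Let $\mathcal L$ be the compact convex set on which $z=z^\circ$, $r=1$, and each $q_{\cdot a}$ is a probability vector on $\mathcal H$. The function $g$ is smooth near $\mathcal L$. By Lemmas 3.3 and 3.4, $v_t$ eventually stays in any prescribed neighborhood of $\mathcal L$, provided that $\lim z$ is close enough to $z^\circ$.

Put $\sigma_t^2=\max_a1/y_a(t)$, with the maximum over synonyms. If there are none, put $\sigma_t^2=1/t$.

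The error in condition (a) is then $O(\sigma_t^2)$. Indeed, the Taylor errors are $O(t^{-2})$ per round for $z$. For $r$ and $q$ they are $O(y_a^{-2})$ in each of the $O(y_a)$ rounds of $[t,2t]$ in which $y_a$ increases. The same count shows that $v$ has bounded total variation on $[t,2t]$. By the formulas for $c_{ijb}$, the coefficient of each $dh_{ib}$ in $dv$ is a sum of smooth functions of $v$ divided by $t$ or by some $y_a$ with $a$ a synonym. Since $h$ is bounded, summation by parts bounds these terms by $C\sigma_t^2$.

Step 1 also gives $|\xi_{t+1}|\le C\sigma_t^2$ for every outcome.

*Step 3: the unstable block.* We split $v$ into blocks $(v^1,v^2,v^3)$ with three properties.

- **(P1)** On $\mathcal L$, the Jacobian of $g$ is block lower triangular with constant diagonal blocks $A_1,A_2,A_3$.
- **(P2)** The conditional second moments of $\xi$, summed over $[t,2t)$, are $O(\sigma_t^2)$. Those of its first block are $o(\sigma_t^2)$.
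- **(P3)** Some left eigenvectors of $A_2$ with positive eigenvalues satisfy condition (c).

For (P3) we use one observation. Condition on a round having intent $i$ and query $b$, and average over the reformulation. By (10), a linear form $\ell\xi_{t+1}$ becomes a constant plus
$$d\mu_{ib}\sum_j\ell\,\frac{\partial V}{\partial x_{ij}}\,(\mathbf 1_{j=b}-p_{ij}).\tag{11}$$
If $z^\circ_{ib}>0$, then some requester with intent $i$ holds $b$ in at least $ct$ rounds of $[t,2t)$. In each such round she is drawn with probability at least $c$.

**Case 1: there are synonyms.** Let $v^2$ consist of $r$ and the owner coordinates $z_{ia}$ at synonyms. Let $v^3$ consist of the $q_{ka}$ with $k\in\mathcal H$, and let $v^1$ contain everything else.

On $\mathcal L$, a coordinate of $v^1$ that vanishes has only a diagonal entry in its row of the Jacobian, and this entry is constant. For unsettled $k$, the derivative of $f_k$ in $v^2$ is zero, since $z_{ka}=0$ at owned queries. The row of an owner with a single query also has zero derivative in $v^2$, since $\eta_{ia_i}=0$. Finally, $\rho_{ka}=\bar\rho_a=\alpha_i$ for $k\in\mathcal H$, so all derivatives of $g$ in $v^3$ vanish.

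A perturbation $\delta$ of $v^2$ changes $\bar\rho_a$ by $-(\beta/Z_i^2)\,\delta z_{ia}$, whatever $q$ is. This proves (P1).

For a synonym $a\ne b=a_i$, the table gives
$$(A_2\delta)_{z_{ia}}-(A_2\delta)_{z_{ib}}=-Z_i\,\delta r_a,\qquad(A_2\delta)_{r_a}=-\frac\beta{Z_i^2}(\delta z_{ia}-\delta z_{ib}).$$
Therefore
$$\ell_a\delta=\frac{\sqrt{\alpha_i}}{Z_i}(\delta z_{ia}-\delta z_{ib})-\delta r_a$$
is a left eigenvector with eigenvalue $\sqrt{\alpha_i}>0$.

In a round with intent $i$ and query $a$, the coefficient in (11) is $\sqrt{\alpha_i}(1-p_{ia}+p_{ib})/(Z_it)\ge c/t$. The variance of $d\mu_{ia}$ is at least $ct/y_a$. The total over $[t,2t)$ is thus at least $c/y_a(t)$. Using all the $\ell_a$ proves (P3).

For (P2), the compensator of $N_i$ is asymptotic to $N_i$, which is at most $Cy_a$ by Lemma 3.4. By Step 1, an owner coordinate at a synonym therefore contributes $O(1/y_a)$. The other $z$-coordinates contribute $O(1/t)=o(\sigma_t^2)$.

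The derivatives of $r$ and $q$ in $x_{ka}$ are $O(1/y_a)$, and the conditional second moments of $\chi_{ka}$ sum to at most $Cx_{ka}(2t)$. Hence $r$ and $q$ contribute $O(\sigma_t^2)$. For $k\notin\mathcal H$, the coordinate $q_{ka}$ contributes $o(\sigma_t^2)$, because $\partial q_{ka}/\partial x_{la}=(\mathbf 1_{k=l}-q_{ka})/y_a$ and $q_{ka}\to0$.

**Case 2: there are no synonyms, and $J\ne\emptyset$.** Now $v=z$. Let $v^2$ consist of the coordinates in $J$, let $v^3$ consist of the owner pairs, and let $v^1$ contain the remaining coordinates, which tend to zero. As in Case 1, the rows of $v^1$ are diagonal and the rows of $v^2$ have zero derivative in the owner coordinates. This gives (P1), and Step 1 gives (P2).

Extend $\delta\in\mathbb R^J$ by $\delta_{k0}=-\sum_{j\ge1}\delta_{kj}$. Let $\delta\eta$ be the induced change of $\eta$, and put $z^\circ_{k0}=n\varphi_k$. Since $\eta_{kj}=\varphi_k$ on $J$, differentiation gives, also for $j=0$,
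$$(A_2\delta)_{kj}=-\frac{z^\circ_{kj}}{\varphi_k}\Big(\delta\eta_{kj}-\frac1{\pi_k}\sum_{b\ge0}z^\circ_{kb}\,\delta\eta_{kb}\Big).$$
Use the inner product $\langle\delta,\delta'\rangle=\sum\varphi_k\delta_{kj}\delta'_{kj}/z^\circ_{kj}$, summed over $J$ and the added coordinates. Then $\langle A_2\delta,\delta'\rangle=-\Phi''(\delta,\delta')$, so $A_2$ is self-adjoint.

Take two intents $k,l$ that share a query $j$. Put $\delta_{kj}=1$, $\delta_{lj}=-1$, and zero elsewhere on $J$. Then $\Phi''(\delta,\delta)=-2+2/n<0$. Thus $A_2$ has a positive eigenvalue, with a left eigenvector $\ell$.

Choose $(k,b)\in J$ maximizing $|\ell_{kb}|$. Since $\sum_jp_{kj}<1$ at $z^\circ$, the coefficient $(\ell_{kb}-\sum_jp_{kj}\ell_{kj})/t$ in (11) has absolute value at least $c/t$. Also $o_{kb}\ge c$. This proves (P3).

*Step 4: conclusion.* Let $A=\operatorname{diag}(A_1,A_2,A_3)$, and extend the eigenvectors by zeros. Replace $v$ by $(v^1/\tau,v^2,\tau v^3)$ with $0<\tau\le1$. By (P2) and (P3), conditions (b) and (c) hold eventually with a constant $C_0$ independent of $\tau$. Take $\varepsilon$ from Lemma 4.1.

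The rescaling multiplies the off-diagonal blocks of the Jacobian by $\tau$ or $\tau^2$. For small $\tau$, the Jacobian is therefore within $\varepsilon$ of $A$ on a bounded convex neighborhood $B$ of the rescaled $\mathcal L$. Since $\sigma_t\to0$, condition (a) holds eventually on all paths of our type whose limit is close enough to $z^\circ$. By Lemma 4.1, these paths have probability zero. ∎

## 5 Equilibrium Analysis

If $\beta>0$, Theorem 4.2 shows that the $n$ queries have distinct settled owners. There is also an unsettled intent, so $m>n$. If $\beta=0$, then at each late time every intent has $z_{ij}\ge\pi_i/(2n)$ at some query. These queries are distinct by Lemma 3.2, so $m\le n$. Hence, almost surely,
$$\beta=0\iff m\le n.\tag{12}$$
We call $P_{ij}/T_i$ the *empirical user strategy*.

### 5.1 Enough Queries

**Theorem 5.1.** *In the model of Section 2, let $m\le n$. Almost surely, for every intent $i$,*
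$$\lim_{t\to\infty}\frac{N_i(t)}{\log t}=n\min_jy_{ij}(\infty)\in(0,\infty),$$
*and there are distinct queries $j_1,\dots,j_m$ with $D_{j_ii}(t)\to1$. If $m=n$, then $D(t)$ is within $O(1/t)$ of a permutation matrix, and the empirical user strategy converges to its transpose.*

*Proof.* By (12), $N=o(t)$. Fix a large time $t$, and for each $i$ choose a query $a=a(i)$ with $x_{ia}(t)\ge ct$. By Lemma 3.1(4), $y_{ia}(t)\le CN(t)$. Let $\tau$ be the first later time at which one of these $m$ quantities $y_{ia}$ has more than doubled.

For finite $u$ with $t\le u\le\tau$, Lemma 3.1(1) gives
$$\bar F_{ia}(u)-\bar F_{ia}(t)\le2y_{ia}(t)\Big(1+\log\frac{x_{ia}(u)}{x_{ia}(t)}\Big),\tag{13}$$
$$\log\frac{y_{ia}(u)}{y_{ia}(t)}\le o(1)+\int_t^u\frac{dN}{X_a}.\tag{14}$$
In (14) we used that the successes of other intents at $a$ contribute at most $(y_{ia}(t)+1)/(ct)=o(1)$. By (13) and Lemma 3.1(2),
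$$N(u)\le CN(t)\big(1+\log(u/t)\big).\tag{15}$$

For fixed $M$, the integral in (14) up to time $Mt$ is at most $N(Mt)/(ct)=o(1)$. Thus $\tau>Mt$, and $N(Mt)\le C(1+\log M)N(t)$ for all large $t$. Since $C$ does not depend on $M$, it follows that $N(t)=t^{o(1)}$.

Now put $Y=t^{1/10}$, which bounds $N(t)$, $y_{ia}(t)$ and $\bar F_{ia}(t)$. For $t\le u\le\tau$, we use (13), the bound $\bar F_{ia}(u)\ge c\log u$, and (15) in turn:
$$\log x_{ia}(u)\ge\frac{\bar F_{ia}(u)}{2Y}-2\ge\frac{c\log u}Y-2\ge\frac{cN(u)}{Y^2}-2.$$
Consequently,
$$\int_t^\tau\frac{dN}{X_a}\le\sum_{k\ge0}\min\Big(\frac1{ct},\,e^{2-ck/Y^2}\Big)=o(1).$$
By (14), $\tau=\infty$ when $t$ is large. So every intent has a query at which its competing weight stays bounded.

For every $j$, Lemma 3.1 gives
$$\log x_{ij}=\int_0^t\frac{d\bar F_{ij}}{y_{ij}}+O(1)=\Big(\frac1{y_{ij}(\infty)}+o(1)\Big)\frac{N_i}n,$$
where $1/\infty=0$. Since $\max_j\log x_{ij}=\log t+O(1)$, the stated limit follows.

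Let $j_i$ minimize $y_{ij}(\infty)$. Then $x_{ij_i}\to\infty$ while $y_{ij_i}$ is bounded, so $D_{j_ii}\to1$ and the $j_i$ are distinct. If $m=n$, all other weights are bounded. Hence $x_{ij_i}\sim\pi_it$, which gives the last assertion. ∎

The lower bound in (2), and the strong law for $F_{ij}-\bar F_{ij}$, do not depend on how users choose queries. Every user behavior therefore incurs at least $c\log t$ failures with this DBMS.

### 5.2 Too Few Queries

An *assignment* is a one-to-one map $\iota$ from queries to intents. We identify it with a pure DBMS strategy and write $S$ for its image.

**Theorem 5.2.** *In the model of Section 2, let $m>n$. Almost surely, $D(t)$ converges to an assignment that satisfies*
$$\pi_k\le n\pi_i\qquad\text{for all }i\in S,\ k\notin S.\tag{16}$$
*The empirical user strategy also converges. In the limit each intent in $S$ uses its own query, and the other intents use all queries equally. The limiting profile is a Nash equilibrium, and the fraction of successful rounds tends to $\sum_{i\in S}\pi_i$.*

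*Conversely, every assignment that satisfies (16) strictly is the limit with positive probability.*

*Proof.* By (12) and Theorem 4.2, the owners define an assignment, and $D(t)$ converges to it by Lemmas 3.3 and 3.4. An intent $i\in S$ has $\pi_it+o(t)$ successes at its own query. An intent $k\notin S$ has $o(t)$ successes, so $\varphi_k=\pi_k/n$ and $P_{kj}\sim\pi_kt/n$.

The bound $\alpha_i\le1$ of Lemma 3.4 is exactly (16), which says that the DBMS plays a best response. Served intents receive reward $1$ and unserved intents receive $0$ from every query, so the users also play a best response.

For the converse, fix $\iota$ and a large $t_0$. By irreducibility, the game reaches with positive probability a state in which $x_{\iota(j)j}=\pi_{\iota(j)}t_0+O(1)$ for all $j$ and all other weights have their initial values. Label this time $t_0$ and restart all counters and martingales. Constants are now deterministic and independent of $t_0$.

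By the inequalities of Azuma and Doob, the following hold for all $t\ge t_0$ with probability at least $1/2$. The martingales $T_i-\pi_i(t-t_0)$, $F_{ij}-\bar F_{ij}$ and $\zeta_{ij}$ are at most $t^{2/3}$ in absolute value, and
$$\log\frac{x_{ij}(t)}{x_{ij}(t_0)}\le C+\int_{t_0}^t\frac{dP_{ij}}{X_j}.$$

Fix a small $\epsilon>0$, and let $\tau$ be the first time at which $y_{\iota(j)j}/X_j>\epsilon$ for some $j$. Let $t\le\tau$ and $i=\iota(j)$. Then $\bar F_{ij}\le\epsilon t$, so $N_i\le C\epsilon t$ by (1). Intent $i$ has at most $C\epsilon t$ successes at other queries, so $X_j\ge(\pi_i-C\epsilon)t$. For $k\ne i$, (1) also gives $P_{kj}\le(\mathbf 1_{k\notin S}\,\pi_k/n+C\epsilon)t$.

Since (16) is strict, for small $\epsilon$ there is $\theta<1$ such that, by summation by parts,
$$\int_{t_0}^t\frac{dP_{kj}}{X_j}\le\theta\log(t/t_0)+C.$$
Thus $y_{ij}/X_j\le C(t/t_0)^\theta/t\le C/t_0$. For large $t_0$ this forces $\tau=\infty$, and then $D(t)\to\iota$. ∎

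**Corollary 5.3.** *If the prior is uniform, then for all $m,n\ge2$ the fraction of successful rounds converges almost surely to the optimal payoff $\min(1,n/m)$.*

For other priors with $m>n$, Theorem 5.2 shows that the served intents need not be the most likely ones.

## 6 Related Work

**Reinforcement on both sides.** The game, the DBMS algorithm and the question about limiting equilibria come from [1], and the learning rule is due to Roth and Erev [6]. Argiento et al. [2] prove almost sure efficiency for two equally likely states and two signals. Hu, Skyrms and Tarrès [3] treat uniform priors of any size. They prove that the payoff converges and that inefficient limits with synonyms have positive probability. Kious and Tarrès [7] extend their analysis to weighted networks. Lipowska and Lipowski [8] observe in simulations that synonyms are very stable under linear reinforcement.

**Other learning rules.** Efficient communication is known to be attainable when the receiver's rule is replaced as well. Examples are Win-Stay/Lose-Randomize on both sides [9], Win-Stay/Lose-Inaction [10] and sequential reinforcement [11]. In the first two, a perfect language is an absorbing state of a finite Markov chain. Our process has no absorbing state, since the DBMS never forgets and never stops making mistakes.

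Barrett et al. [12] combine reinforcement with Win-Stay/Lose-Randomize within each agent. Cochran and Barrett [13] find that human subjects tend to follow win-stay/lose-shift with inertia. Our model allows memoryless inertia, but not rules that count consecutive failures. Recent work also studies reinforcement learning in cheap talk [14] and first-order methods in signaling games [15]. We know of no earlier convergence theorem for a win-keep sender and a Roth–Erev receiver.

**Stochastic approximation.** The use of a Poisson equation in (1) is standard [16], as is the use of the Łojasiewicz inequality for non-isolated limits [17]. Non-convergence to unstable points goes back to Pemantle [18], and Raimond and Tarrès [19] give general recent versions with a deterministic noise scale. Lemma 4.1 combines the Lyapunov–Perron formula with a comparison of two trajectories. Jin et al. [20] use such a comparison to analyze the escape of gradient descent from saddle points.

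## 7 Conclusion

With exact-match rewards and enough queries, a Roth–Erev DBMS and win-keep users almost surely reach a perfect language, and only logarithmically many interactions fail. With too few queries, they still give every query a distinct meaning. These results are asymptotic: the constant in Theorem 5.1 is random, and we do not bound it in terms of $m$, $n$ and $\pi$. Graded rewards, and intents that can use only some of the queries, remain open.
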